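# A Speed Limit for Softmax Attention with Nonexpansive Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast deep softmax attention can move information across a sparse graph. We assume bounded inputs, nonexpansive token-wise updates, and content scores with uniformly bounded first and second derivatives. The scores need not be small, symmetric, or shared between layers. On bounded-degree graphs with volume doubling and a Poincaré inequality, such as grids and sliding windows, we prove that $t$ layers have a receptive field of radius $O(\sqrt t)$ with Gaussian tails. The bound holds for every input and is independent of the width and the size of the graph. For causal windows it holds around a deterministic drift. The proof rests on a De Giorgi–Nash–Moser type regularity theorem for tokens. We also characterize the undirected bounded-degree graphs on which such networks can keep a Jacobian of order one across distances proportional to depth: this is possible exactly when a uniform Liouville property fails. Finally, we construct a doubling graph on which attention carries a signal of fixed size at constant speed forever.

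## 1 Introduction

When attention is restricted to the edges of a graph, distant tokens can communicate only through depth. After $t$ layers a token may depend on every input within distance $t$, but this dependence can be very weak, a failure known as *oversquashing* (Alon & Yahav, 2021). Fixed averaging spreads information like a random walk, which on a grid covers a distance of order $\sqrt t$ (Luo et al., 2016). Attention looks like a remedy, since a head can recognize a message and pass it on from node to node.

Anonymous (2026) recently decomposed every softmax head into metric, circulation, and key-bias terms, and showed that it performs an advection-diffusion step obeying a maximum principle. They conclude that attention is dominated by diffusion. However, a maximum principle controls the size of the tokens and says nothing about the speed of information, and their quantitative bounds concern the complete graph. Scaling does not settle the matter either. On a fine grid, the score $x^\top Wy$ formally leads to

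$$\partial_t f=\Delta f+2\sum_k (f^\top W\partial_kf)\,\partial_kf,$$

where advection and diffusion have the same order at every scale. This paper asks whether attention can outrun diffusion.

Existing estimates leave the question open. The sensitivity bounds of Topping et al. (2022) and Di Giovanni et al. (2023) multiply a power of the graph operator by one Lipschitz factor per layer. For attention this factor can exceed one even with identity values (Castin et al., 2024), so such bounds permit linear speed. Attention rollout (Abnar & Zuidema, 2020) and fixed-profile analyses of sliding windows (Dawes et al., 2026) omit the response of the attention weights to the input. Wu et al. (2023; 2024) allow input-dependent attention and prove oversmoothing, but do not bound the influence of one token on another. We know of no earlier sublinear bound on the receptive field that holds for all inputs and for scores of any fixed size.

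Throughout, inputs are bounded, token-wise updates are nonexpansive, and scores are uniformly Lipschitz. Under these assumptions we prove the following. **(1)** On regular masks, which include grids and two-sided or causal sliding windows, tokens at depth $t$ are Hölder continuous on the scale $\sqrt t$ (Theorem 3.2). **(2)** If the scores are also uniformly smooth, the receptive field on these masks has radius $O(\sqrt t)$ and sensitivity grows at most polynomially with depth (Theorem 3.5). **(3)** On undirected graphs of bounded degree, attention can avoid oversquashing at linear distances, in the Jacobian sense, if and only if the graph is not uniformly Liouville (Theorem 4.3). **(4)** Examples show that the radius $\sqrt t$ and polynomial growth both occur, and that the Poincaré inequality cannot be dropped (Section 5).

The methods have continuous ancestors. Exponential convex functions and oscillation dichotomies are classical tools for systems with quadratic gradient growth (Hildebrandt & Widman, 1975; Giaquinta & Struwe, 1981; Caffarelli, 1982). Xing & Žitković (2018) pass from Hölder continuity to uniqueness for related stochastic systems. We adapt these ideas to discrete layers with nonsmooth nonlinearities between the steps, and we use the moment argument of Khasminskii (1959).

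## 2 The Problem Setting

A *mask* is a row-stochastic matrix $P$ on a countable node set, with $P_{ii}>0$ and all nonzero entries at least $p>0$. Its graph $\mathcal G$ joins $i\sim j$ when $P_{ij}+P_{ji}>0$, and we assume that each node has at most $1/p$ neighbors. Write $d$ for graph distance and $B(i,r)$ for closed balls. We allow $\mathcal G$ to be disconnected, so that a family of finite graphs counts as one mask. The *plain mask* of an undirected graph has each row uniform on a node and its neighbors. Other masks encode causality or a fixed positional bias.

For features $F$ with rows $f_i\in\mathbb R^n$, called tokens, a score function $a$ defines the head

$$A(F)_{ij}=\frac{P_{ij}\,e^{a(f_i,f_j)}}{\sum_kP_{ik}\,e^{a(f_i,f_k)}}.$$

**Networks.** Fix $h\in(0,1]$ and $L\ge1$. Layer $\ell$ consists of a convex set $\Omega_\ell\subset\mathbb R^n$ of diameter at most $1$, heads $A^{\ell,1},\dots,A^{\ell,H}$, and a map $T_\ell:\Omega_\ell^{H+1}\to\Omega_{\ell+1}$. It computes

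$$f_i^{\ell+1}=T_\ell\big(f_i^\ell,\,[A^{\ell,1}(F^\ell)F^\ell]_i,\dots,[A^{\ell,H}(F^\ell)F^\ell]_i\big).$$

A *run* is the sequence produced by an input with tokens in $\Omega_0$. By a *network* we mean a sequence of layers with two properties.

- **Nonexpansive updates.** For some probability vector $\mu$, which may depend on $\ell$,
$$|T_\ell(x,m_1,\dots,m_H)-T_\ell(\tilde x,\tilde m_1,\dots,\tilde m_H)|\le(1-h)|x-\tilde x|+h\sum_b\mu_b|m_b-\tilde m_b|.\tag{1}$$
- **Lipschitz scores.** Every score of layer $\ell$ is $L$-Lipschitz in each argument on $\Omega_\ell^2$.

The network has *smooth scores* if, in addition, each key gradient $\nabla_ya(x,y)$ is bounded by $L$ and is $L$-Lipschitz in each argument on $\Omega_\ell^2$.

**Remark 2.1.** Condition (1) does not increase diameters, so suitable sets $\Omega_\ell$ exist once bounded inputs are rescaled. The condition covers $F\mapsto\sigma(AFW_V+\text{bias})$ with $\|W_V\|\le1$ and $1$-Lipschitz $\sigma$, averages of such heads, and convex residual connections as in the Euler scheme of GRAND (Chamberlain et al., 2021). Scaled dot-product scores $x^\top Wy$ are smooth, with $L=\max(1,\|W\|)$ on the unit ball. The full layer $F^\ell\mapsto F^{\ell+1}$ need not be nonexpansive, because $A$ depends on $F$.

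**Regular Masks.** The reference diffusion is the lazy walk $Q=(1-h)I+hP$. A *drift* is a sequence of automorphisms $\tau_t$ of $\mathcal G$ with $\tau_0=\mathrm{id}$, $d(\tau_1i,i)\le C_0$, and $d(\tau_s\tau_ti,\tau_{s+t}i)\le C_0$.

**Definition 2.2.** A mask is *regular* if there are a constant $C_0$ and a drift such that the following hold for all nodes $i$ and all $r,t\ge1$.

- **(R1)** Volume doubling and the Poincaré inequality hold: $|B(i,2r)|\le C_0|B(i,r)|$, and every function $u$ with mean $\bar u$ on $B(i,r)$ satisfies
$$\sum_{k\in B(i,r)}|u_k-\bar u|^2\le C_0r^2\sum_{j\sim k\text{ in }B(i,2r)}|u_j-u_k|^2.$$
- **(R2)** We have $Q^t_{ik}\le C_0/|B(i,\sqrt t)|$ for all $k$, and $\sum_{k:\,d(k,\tau_ti)\ge r}Q^t_{ik}\le C_0e^{-r^2/(C_0t)}$.
- **(R3)** For every $R$ there is $C_R$, independent of $i$ and $t$, such that $Q^t_{ik}\ge1/(C_R|B(i,\sqrt t)|)$ whenever $t\ge C_R$ and $d(k,\tau_ti)\le R\sqrt t$.

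These conditions involve only the linear walk, and standard results verify them.

**Proposition 2.3.** *The following masks are regular.*

1. *The plain mask of a bounded-degree graph satisfying (R1), with $\tau_t=\mathrm{id}$.*
2. *A translation-invariant mask on $\mathbb Z^D$ with connected graph. Here $\tau_t$ translates by a lattice point nearest to $t$ times the mean step of $Q$.*

The first case includes boxes, tori, and two-sided windows of fixed width, with constants independent of their size. The second includes the causal window $\{i-w,\dots,i\}$ on $\mathbb Z$, for which $\tau_ti$ is $i-hwt/2$ up to rounding.

Constants $C,c>0$ may change from line to line. Unless stated otherwise, they depend only on $p$, $h$, $L$, and the constants in Definition 2.2. In particular, they do not depend on $n$, $H$, the depth, or the input.

## 3 The Speed Limit of Softmax Attention

The central quantity is the *local energy* of a run, a nodal Dirichlet energy density. We also need its accumulation along the reference walk:

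$$e^\ell_i=\tfrac12\sum_{j,k}P_{ij}P_{ik}|f_j^\ell-f_k^\ell|^2,\qquad \mathcal E_i(s,t)=\sum_{\ell=s}^{t-1}[Q^{t-1-\ell}e^\ell]_i .$$

We will see that attention amplifies perturbations only where local energy is available, and that on a regular mask this energy runs out. Tildes refer to a second run of the same network.

**An Energy Inequality.** A row of $A$ differs from the corresponding row of $P$ by a relative entropy of at most a constant times the variance removed by averaging. An exponential change of variables therefore absorbs all of the advection. Set

$$\lambda=L^2e^L,\qquad\varphi(x)=(e^{\lambda x^2}-1)/\lambda,\qquad c_1=he^{-L}/2 .$$

The *pair walk* holds both of its coordinates with probability $1-h$, and otherwise moves them independently according to $P$. Each coordinate is a $Q$-walk.

**Proposition 3.1.** *On any mask, two runs of a network satisfy, for $s\le t$,*

$$\varphi(|f_i^t-\tilde f_j^t|)+c_1\mathcal E_i(s,t)\le\mathbb E\,\varphi(|f_X^s-\tilde f_Y^s|),\tag{2}$$

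*where $(X,Y)$ is the pair walk from $(i,j)$ after $t-s$ steps. In particular, let $z^t$ be the common token of the run started at layer $s$ with all tokens equal to $z\in\Omega_s$. Then*

$$|f_i^t-z^t|^2+\mathcal E_i(s,t)\le C\sum_kQ^{t-s}_{ik}|f^s_k-z|^2.\tag{3}$$

No attention matrix appears on the right of these inequalities. Together with the geometry of the mask, they force the tokens to become smooth at the diffusive rate.

**Theorem 3.2.** *On a regular mask there is $\alpha\in(0,1]$, with the same dependencies as $C$, such that every run of every network satisfies*

$$|f_i^t-f_j^t|\le C\left(\frac{d(i,j)}{\sqrt t}\right)^{\alpha},\qquad\mathcal E_i(s,t)\le C\left(\frac{t-s}{s}\right)^\alpha\qquad(1\le s\le t).$$

**Energy and Sensitivity.** Let $v_i^\ell=f_i^\ell-\tilde f_i^\ell$, and let $|v^\ell|$ be the vector of row norms. Products, powers, and inequalities of such vectors are entrywise.

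**Proposition 3.3.** *On any mask, every network satisfies*

$$|v^{\ell+1}|\le\big(1+C(e^\ell+\tilde e^\ell)^{1/2}\big)\,Q|v^\ell|.\tag{4}$$

*With smooth scores it also satisfies*

$$|v^{\ell+1}|^2\le\big(1+C(e^\ell+\tilde e^\ell)\big)\,Q|v^\ell|^2.\tag{5}$$

Thus perturbations are dominated by a heat equation whose potential is the local energy. Conversely, attention can realize this potential exactly.

**Proposition 3.4.** *Fix any mask, a scalar input $F^0$ with values in $[0,1]$, a node $i$, and a depth $t$. Let $e^\ell$ be the local energy of $Q^\ell F^0$. There is a single-head network with smooth scores and $T_\ell(x,m)=(1-h)x+hm$ such that, at $F^0$,*

$$\frac{\partial f_i^t}{\partial f_j^0}=[J_{t-1}\cdots J_0]_{ij}\ \text{ for all }j,\qquad J_\ell=Q+hL\operatorname{diag}(e^\ell).$$

By Theorem 3.2, the walk meets little energy over any window that is a small fraction of the current depth. Doubling the depth therefore costs only a constant factor in (5). This leads to the main result.

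**Theorem 3.5.** *Consider a network with nonexpansive updates and smooth scores on a regular mask. For any two runs, any node $i$, and any $t\ge1$, the following hold.*

*(a) If the inputs agree on $B(\tau_ti,R)$, then*

$$|f_i^t-\tilde f_i^t|\le C\exp\Big(-\frac{R^2}{Ct}\Big).$$

*(b) For arbitrary inputs,*

$$|f_i^t-\tilde f_i^t|^4\le(2t)^C\sum_jQ^t_{ij}\,|f_j^0-\tilde f_j^0|^4 .$$

Part (a) permits an adversarial change of every token outside the ball, and has no depth-dependent prefactor. Part (b) bounds the Lipschitz constant of the whole network, in the maximum token norm, by a polynomial in depth.

## 4 Applications of the Speed Limit

**Oversquashing on Grids and Windows.** Under the hypotheses of Theorem 3.5 with $\tau_t=\mathrm{id}$, inputs beyond distance $R$ can change an output by $\varepsilon$ only if

$$t\ge\frac{R^2}{C\log(C/\varepsilon)}.$$

The required depth is quadratic in the distance, whatever the width. For a causal window, the output at $i$ effectively sees a band of width $O(\sqrt t)$ around $i-hwt/2$, and content cannot steer this band.

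The scores of GAT and GATv2 (Veličković et al., 2018; Brody et al., 2022) contain a LeakyReLU and are only Lipschitz. Their receptive field is still sublinear.

**Corollary 4.1.** *On a regular mask, every network satisfies $|v^t|\le\exp(Ct^{1-\alpha/2})\,Q^t|v^0|$. If the inputs agree on $B(\tau_ti,R)$, then $|v_i^t|\le\exp(Ct^{1-\alpha/2}-R^2/(Ct))$. The receptive field therefore has radius $O(t^{1-\alpha/4})$.*

The conclusion also degrades continuously when the updates are allowed to expand.

**Corollary 4.2.** *In Theorem 3.5, multiply the right side of (1) by $1+\gamma$, where $0<\gamma\le1$, and keep $\operatorname{diam}\Omega_\ell\le1$. Then*

$$|v^t|^4\le(2t)^Ce^{C\gamma t}\,Q^t|v^0|^4 .$$

By (R2), information then spreads around the drift at speed $O(\sqrt\gamma)$. This is the order of a Fisher–KPP front with growth rate $\gamma$, which needs no attention.

**General Graphs.** It remains to identify the graphs on which attention does help. Call a mask *uniformly Liouville* if

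$$\eta_t:=\sup_{i\sim j}\|P^t_{i\cdot}-P^t_{j\cdot}\|_{\mathrm{TV}}\longrightarrow0 .$$

For the plain mask of a Cayley graph, this is equivalent to all bounded harmonic functions being constant (Kaimanovich & Vershik, 1983). It holds for all groups of subexponential growth and fails for regular trees of degree at least three.

**Theorem 4.3.** *Let $P$ be the plain mask of an undirected graph of bounded degree, and fix $h\in(0,1]$.*

*(a) If $P$ is uniformly Liouville, then for each $L$ and $n$, uniformly over networks and inputs,*

$$|v^t|\le e^{o(t)}\,Q^t|v^0|.$$

*In particular, if the inputs differ only at $j$ and $d(i,j)\ge\varepsilon t$, then $|v^t_i|\le e^{-\varepsilon^2t/2+o(t)}|v_j^0|$.*

*(b) Otherwise there is an $L$ with the following property. For every $t\ge1$ there are a single-head network of width one with smooth scores, an input, and a node $i$ such that*

$$\frac{\partial f_i^t}{\partial f_i^0}\ge2^t,\qquad\frac{\partial f_i^t}{\partial f_j^0}\ge1\quad\text{for all }j\in B(i,t/2).$$

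*Moreover, some node lies at distance $\lfloor t/2\rfloor$ from $i$.*

With zero scores, (1) gives $|v^t|\le Q^t|v^0|$ on every graph. The amplification in (b) is therefore due to attention alone. A nonconstant bounded harmonic function supplies local energy that diffusion never removes, and a head can draw on it indefinitely.

Bounded-degree expander families of unbounded size fall under (b). Indeed, on a large member, applying edge expansion to the level sets of $i\mapsto P^t_{ik}$ and summing over $k$ bounds $\eta_t$ below independently of $t$.

## 5 Examples

**Transport at Constant Speed.** Theorem 4.3(b) concerns infinitesimal perturbations. The next example transports a signal of fixed size using one repeated head.

**Proposition 5.1.** *There are a bounded-degree graph with volume doubling, a smooth scalar score, and two inputs differing at one node $j$, with the following property. Under $F\mapsto A(F)F$ with the plain mask, for every $k\ge0$ the outputs at depth $2k$ differ by at least $1/40$ at a node at distance $k$ from $j$.*

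The graph consists of two copies of $\mathbb Z^4$ joined along a line. Hence doubling alone does not suffice for Theorem 3.5.

**Sharpness on a Line.** The remaining features of Theorem 3.5 already appear for the simplest sliding window.

**Proposition 5.2.** *Take the plain mask of $\mathbb Z$, with $n=H=h=1$, $\Omega_\ell=[0,1]$, and $T_\ell(x,m)=m$.*

1. *With zero scores and large $t$, inputs that agree on $B(0,\sqrt t)$ can give $|v^t_0|\ge c$.*
2. *With the key bias $a(x,y)=Ly$, changing one token can change the output at distance $t$ and depth $t$ by at least $1/2$, for all $t\le e^{L/2}/4$.*
3. *For every $q>0$ there is an $L$ such that, for all large $t$, some network with smooth scores has $\sum_j\partial f_0^t/\partial f_j^0\ge t^q$ at some input.*

The second item shows that a head can relay a message for exponentially many layers in $L$. The constant in Theorem 3.5(a) must therefore grow at least exponentially in $L$.

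## 6 Conclusion

With nonexpansive updates and smooth scores of bounded size, attention on grids and windows has the same square-root receptive field as diffusion. On general undirected graphs of bounded degree, its ability to sustain sensitivity over linear distances is decided by the uniform Liouville property.

These are statements about scaling with depth. Our constants are iterated exponentials in $L$, so they give no useful numerical bound for trained models with large logits. The assumptions also exclude LayerNorm, unnormalized residual streams, rotary embeddings, head-specific positional biases, and concatenated heads that violate (1).

## AI Use Statement

This paper, including its proofs, was produced by an AI system. The proofs have not been machine-checked.

## A Omitted Statements and Proofs

### A.1 Section 2

*Proof of Proposition 2.3.* In the first case, $Q$ is reversible with respect to a measure comparable to counting measure. It has a loop at every node, and its nonzero entries are at least $hp$. For such a chain, the theorem of Delmotte (1999) states that doubling and the Poincaré inequality imply

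$$\frac{c\,e^{-Cd(i,k)^2/t}}{|B(i,\sqrt t)|}\le Q^t_{ik}\le\frac{C\,e^{-c\,d(i,k)^2/t}}{|B(i,\sqrt t)|}\qquad\text{for }d(i,k)\le t.$$

See also Diaconis et al. (2021) for finite graphs. The lower bound gives (R3) once $t\ge R^2$. The upper bound gives (R2), after summing over dyadic annuli with doubling.

In the second case, $\mathcal G$ is a Cayley graph of $\mathbb Z^D$. Its distance is comparable to Euclidean distance, and (R1) is classical. Hoeffding's inequality gives the tail bound. The steps of $Q$ include $0$ and generate $\mathbb Z^D$ as a group. If $\bar x$ is their mean, the lattice local limit theorem (Bhattacharya & Ranga Rao, 1976) gives

$$\sup_k\big|t^{D/2}Q^t_{0k}-g\big((k-t\bar x)/\sqrt t\big)\big|\to0$$

for a nondegenerate Gaussian density $g$. This gives (R3) and the rest of (R2). ∎

### A.2 Section 3

The function $\varphi$ is convex and increasing on $[0,\infty)$, with $\varphi(0)=0$. It satisfies

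$$y^2-x^2\le\varphi(y)-\varphi(x)\le e^\lambda(y^2-x^2)\qquad(0\le x\le y\le1).\tag{6}$$

For a probability vector $\rho$, write $\operatorname{Var}_\rho F=\frac12\sum_{j,k}\rho_j\rho_k|f_j-f_k|^2$.

*Proof of Proposition 3.1.* Fix a layer and a head. Put $\pi=P_{i\cdot}$, $\rho=A(F)_{i\cdot}$, $a_k=a(f_i,f_k)$, and $\bar a=\mathbb E_\rho a$. Since $\mathbb E_\rho e^{-a}=1/\mathbb E_\pi e^a$,

$$\mathrm{KL}(\rho\|\pi)=\log\mathbb E_\rho e^{\bar a-a}\le\tfrac12e^L\operatorname{Var}_\rho a\le\tfrac\lambda2\operatorname{Var}_\rho F.$$

The first inequality uses $e^x\le1+x+\frac12e^Lx^2$ for $|x|\le L$. The second uses the Lipschitz bound in the key. Also $\rho\ge e^{-L}\pi$, so $\operatorname{Var}_\rho F\ge e^{-L}e_i$.

Define $\tilde\pi,\tilde\rho$ in the same way at node $j$ of the second run. Let $m,\tilde m$ be the two head outputs, and put $\Sigma=\operatorname{Var}_\rho F+\operatorname{Var}_{\tilde\rho}\tilde F$. The Gibbs variational inequality for the product measures gives

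$$\lambda\big(|m-\tilde m|^2+\Sigma\big)=\lambda\,\mathbb E_{\rho\otimes\tilde\rho}|f-\tilde f|^2\le\log\mathbb E_{\pi\otimes\tilde\pi}e^{\lambda|f-\tilde f|^2}+\tfrac\lambda2\Sigma .$$

Exponentiating and using $e^{x+y}\ge e^x+y$ for $x,y\ge0$, we obtain

$$\varphi(|m-\tilde m|)+\tfrac12\Sigma\le\mathbb E_{\pi\otimes\tilde\pi}\,\varphi(|f-\tilde f|).$$

This holds for every head. By (1) and Jensen's inequality,

$$\varphi(|f_i^{\ell+1}-\tilde f_j^{\ell+1}|)+c_1e_i^\ell\le(1-h)\,\varphi(|f_i^\ell-\tilde f_j^\ell|)+h\sum_{k,l}P_{ik}P_{jl}\,\varphi(|f_k^\ell-\tilde f_l^\ell|).$$

Iteration proves (2). A run whose tokens are all equal keeps this property, so (3) follows from (2) and (6). ∎

For integers $r\ge1$, let $\omega_\ell(r)=\sup_{d(i,j)\le r}|f_i^\ell-f_j^\ell|$. Subdividing a shortest path gives

$$|f_j^\ell-f_k^\ell|\le\lceil d(j,k)/r\rceil\,\omega_\ell(r).\tag{7}$$

On a regular mask, (R2) gives

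$$\sum_kQ^t_{ik}\,d(k,\tau_ti)^2\le Ct.\tag{8}$$

**Lemma A.1.** *On a regular mask there are integers $N\ge2$, $r_0\ge1$ and a number $\theta\in(0,1)$ such that every run satisfies*

$$\omega_{s+2r^2}(r)\le\theta\,\omega_s(Nr)\qquad(s\ge0,\ r\ge r_0).$$

*Proof.* We will choose integers $N\ge R\ge2$. In this proof, $C$ is independent of both, and $C_R$ is independent of $N$. Set $t=s+2r^2$ and $\omega=\omega_s(Nr)$. Fix $i,j$ with $d(i,j)\le r$, and put $\mathcal E=\mathcal E_i(s,t)$.

*Step 1: large energy forces contraction.* Start the pair walk at $(k,l)$ and run it for at most $2r^2$ steps. Each $\tau_u$ is an isometry, so (8) gives

$$\mathbb E\,d(X,Y)^2\le3d(k,l)^2+Cr^2 .$$

Apply (2) with $\tilde F=F$, followed by (6) and (7). For $d(k,l)\le Nr$ this yields

$$\omega_\ell(Nr)\le C\omega\qquad(s\le\ell\le t).\tag{9}$$

Now start from $(i,j)$. If $d(X,Y)\le Nr$, then $|f_X^s-f_Y^s|\le\omega$. Otherwise $|f_X^s-f_Y^s|\le2\omega\,d(X,Y)/(Nr)$. Since $\mathbb E\,d(X,Y)^2\le Cr^2$, inequality (2) gives

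$$\varphi(|f_i^t-f_j^t|)+c_1\mathcal E\le\varphi(\omega)+C\omega^2/N^2.\tag{10}$$

*Step 2: small energy forces closeness.* For $s\le\ell<s+r^2$ we have $r^2\le t-1-\ell<2r^2$. Suppose $r\ge r_0(R)$. By (R3) and doubling,

$$Q^{t-1-\ell}_{ik}\ge\frac1{C_R|B(i,r)|}\qquad\text{for }k\in B(\tau_{t-1-\ell}\,i,\,2Rr).$$

Hence one of these $r^2$ layers $\ell$ satisfies, with $o=\tau_{t-1-\ell}\,i$,

$$\sum_{k\in B(o,2Rr)}e_k^\ell\le C_R\,\mathcal E\,|B(i,r)|/r^2.$$

If $P_{kl}>0$, then $e_k^\ell\ge p^2|f_k^\ell-f_l^\ell|^2$. Let $z\in\Omega_\ell$ be the mean token on $B(o,Rr)$. Summing the Poincaré inequality over the coordinates gives

$$\sum_{k\in B(o,Rr)}|f_k^\ell-z|^2\le C_R\,\mathcal E\,|B(i,r)|.$$

For $d(k,o)>Rr$, we use (7), (9), and $R\le N$ to get

$$|f_k^\ell-z|\le|f_k^\ell-f_o^\ell|+|f_o^\ell-z|\le C\omega\,d(k,o)/(Rr).$$

Let $x\in\{i,j\}$. By (R2) and doubling, $Q^{t-\ell}_{xk}\le C/|B(i,r)|$. The definition of a drift gives $d(\tau_{t-\ell}x,o)\le r+2C_0$, so (8) gives $\sum_kQ^{t-\ell}_{xk}d(k,o)^2\le Cr^2$. Apply (3) from layer $\ell$, and split the sum at the ball $B(o,Rr)$. The result is $|f_x^t-z^t|^2\le C_R\mathcal E+C\omega^2/R^2$. Therefore

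$$|f_i^t-f_j^t|^2\le C_R\,\mathcal E+C\omega^2/R^2.\tag{11}$$

*Step 3: choice of constants.* Fix $R$ so that the last term in (11) is at most $\omega^2/8$. With the constant $C_R$ of (11), fix $N\ge R$ so that the last term in (10) is at most $c_1\omega^2/(16C_R)$.

If $\mathcal E\le\omega^2/(8C_R)$, then (11) gives $|f_i^t-f_j^t|\le\omega/2$. Otherwise (10) and (6) give

$$|f_i^t-f_j^t|^2\le\Big(1-\frac{c_1e^{-\lambda}}{16C_R}\Big)\omega^2 .$$

In both cases the contraction factor is a constant below one. ∎

*Proof of Theorem 3.2.* Let $r_0\le r\le\sqrt t$, and let $k$ be the largest integer with $N^kr\le\sqrt t$. Applying Lemma A.1 at radii $r,Nr,\dots,N^{k-1}r$ uses $2r^2\sum_{u<k}N^{2u}\le r^2N^{2k}\le t$ layers. Thus

$$\omega_t(r)\le\theta^k\le C(r/\sqrt t)^\alpha,\qquad\alpha=\min\{1,\log(1/\theta)/\log N\}.$$

The bound is trivial for $r>\sqrt t$, and it extends to $r<r_0$ by monotonicity.

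For the energy, apply (3) with $z=f_o^s$, where $o=\tau_{t-s}i$. The bound just proved, Jensen's inequality, and (8) give

$$\mathcal E_i(s,t)\le C\sum_kQ_{ik}^{t-s}\big(d(k,o)^2/s\big)^\alpha\le C\big((t-s)/s\big)^\alpha.\qquad∎$$

*Proof of Proposition 3.3.* Fix a layer, a head, and a node $i$. Let $\pi=P_{i\cdot}$. Let $\rho,\tilde\rho$ be the attention rows of the two runs, with outputs $m,\tilde m$. Set

$$\bar v=\mathbb E_\pi v,\qquad\nu^2=\mathbb E_\pi|v|^2,\qquad\sigma^2=\nu^2-|\bar v|^2,\qquad\varepsilon^2=e_i+\tilde e_i\le1 .$$

Indices $j,k$ range over the support of $\pi$, which contains $i$. Since $\pi_j\ge p$,

$$|f_j-f_k|+|\tilde f_j-\tilde f_k|\le C\varepsilon,\qquad|v_j-\bar v|\le C\sigma,\qquad|v_j|\le C\,\mathbb E_\pi|v|\le C\nu .$$

If the logits of two softmax rows differ by a vector $\Delta$, their $\ell^1$ distance is at most $\operatorname{osc}\Delta=\max\Delta-\min\Delta$. Indeed, along the segment between the logits, the row $q$ has derivative $q_j(\Delta_j-\mathbb E_q\Delta)$. In particular, $\|\tilde\rho-\pi\|_1\le C\varepsilon$.

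Now take $\Delta_j=a(f_i,f_j)-a(\tilde f_i,\tilde f_j)$. The identity

$$m-\tilde m=\bar v+\sum_j(\tilde\rho_j-\pi_j)(v_j-\bar v)+\sum_j(\rho_j-\tilde\rho_j)(f_j-f_i)$$

gives

$$|m-\tilde m|\le|\bar v|+C\varepsilon\sigma+C\varepsilon\operatorname{osc}\Delta.\tag{12}$$

For Lipschitz scores, $\sigma+\operatorname{osc}\Delta\le C\,\mathbb E_\pi|v|$. Then (12) and (1) prove (4).

For smooth scores, put $y_u=f_k+u(f_j-f_k)$ and define $\tilde y_u$ likewise. Then

$$\Delta_j-\Delta_k=\int_0^1\Big(\big[\nabla_ya(f_i,y_u)-\nabla_ya(\tilde f_i,\tilde y_u)\big]\cdot(f_j-f_k)+\nabla_ya(\tilde f_i,\tilde y_u)\cdot(v_j-v_k)\Big)\,du,$$

so $\operatorname{osc}\Delta\le C(\varepsilon\nu+\sigma)$. By Cauchy–Schwarz, $|\bar v|+C\varepsilon\sigma\le(1+C^2\varepsilon^2)^{1/2}\nu$. Hence (12) gives $|m-\tilde m|^2\le(1+C\varepsilon^2)\nu^2$. Squaring (1) and applying Jensen's inequality proves (5). ∎

*Proof of Proposition 3.4.* For each $\ell<t$, the set $\{[Q^\ell F^0]_k:k\in B(i,t)\}$ is finite. Using disjoint narrow bumps, choose a smooth function $\chi_\ell$ with $|\chi_\ell|,|\chi_\ell'|\le L$ such that $\chi_\ell=0$ and $\chi_\ell'=L$ on this set. The score $a_\ell(x,y)=\chi_\ell(x)y$ is smooth with constant $L$ on $[0,1]^2$.

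By induction, $f_k^\ell=[Q^\ell F^0]_k$ whenever $d(i,k)\le t-\ell$, since the attention rows involved equal those of $P$. Only these tokens affect $f_i^t$. At such a node we have $\chi_\ell(f_k)=0$, so the head output has differential

$$\mathrm dm_k=\sum_lP_{kl}\,\mathrm df_l+\chi_\ell'(f_k)\,e_k^\ell\,\mathrm df_k .$$

The chain rule completes the proof. ∎

**Lemma A.2.** *Under the hypotheses of Theorem 3.5, there is a constant $C_2\ge1$ such that*

$$|v^t|^4\le C_2\,Q^{t-s}|v^s|^4\qquad(0\le s\le t\le2s+1).$$

*Proof.* Squaring (5) gives $|v^{\ell+1}|^4\le(1+g^\ell)(Q|v^\ell|^2)^2$, where $g^\ell=C(e^\ell+\tilde e^\ell)$. Define $G^s=1$ and $G^{\ell+1}=(1+g^\ell)\,QG^\ell$. Induction and the Cauchy–Schwarz inequality $(Q\sqrt{GU})^2\le(QG)(QU)$ show that

$$|v^u|^4\le G^u\cdot Q^{u-s}|v^s|^4\qquad(u\ge s).$$

Unrolling the recursion gives

$$G^u=1+\sum_{\ell=s}^{u-1}Q^{u-1-\ell}\big(g^\ell\cdot QG^\ell\big).$$

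By Theorem 3.2, there is $c>0$ such that $\sum_{\ell=s}^{u-1}Q^{u-1-\ell}g^\ell\le1/2$ whenever $1\le s\le u\le(1+c)s$. Induction on $u$ then gives $G^u\le2$ in this range. For a single step, $G^{s+1}\le C$ for every $s\ge0$.

We can therefore advance from layer $s$ by up to $\max(1,\lfloor cs\rfloor)$ layers at the cost of a constant factor. A bounded number of such advances reaches any $t\le2s+1$. ∎

*Proof of Theorem 3.5.* Let $t_k=\lfloor t/2^k\rfloor$ and $K=\lfloor\log_2t\rfloor+1$. Then $t_k\le2t_{k+1}+1$ and $t_K=0$. Applying Lemma A.2 $K$ times proves (b).

For (a), we use balls that widen toward the input. Set

$$o_k=\tau_{t-t_k}i,\qquad r_k=R(1-2^{-k/4}),\qquad M_k=\max_{j\in B(o_k,r_k)}|v_j^{t_k}|^4 .$$

Then $M_0=|v_i^t|^4$, and $M_K=0$ by hypothesis.

Let $k<K$ and $u=t_k-t_{k+1}$, so that $1\le u\le t2^{-k}$. For $j\in B(o_k,r_k)$ we have $d(\tau_uj,o_{k+1})\le r_k+C_0$. Moreover $r_{k+1}-r_k=(1-2^{-1/4})R\,2^{-k/4}$. By (R2) and the inequality $(x-C_0)_+^2\ge x^2/2-C_0^2$, the row $Q^u_{j\cdot}$ puts mass at most $C\exp(-c\,2^{k/2}R^2/t)$ outside $B(o_{k+1},r_{k+1})$. Since $|v|\le1$ everywhere, Lemma A.2 gives

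$$M_k\le C_2M_{k+1}+C\exp(-c\,2^{k/2}R^2/t).$$

For $R^2\ge t$ it follows that

$$M_0\le Ce^{-cR^2/t}\sum_{k\ge0}C_2^k\,e^{-c(2^{k/2}-1)}\le Ce^{-cR^2/t}.$$

For $R^2<t$, the claim follows from $|v|\le1$. ∎

### A.3 Section 4

*Proof of Corollary 4.1.* We have $e_i^\ell\le\omega_\ell(1)^2\le C(\ell+1)^{-\alpha}$ by Theorem 3.2, and likewise for $\tilde e$. Iterating (4) proves the first claim. The tail bound in (R2) proves the second. ∎

*Proof of Corollary 4.2.* Let $m=\lceil1/\gamma\rceil$, so that $(1+\gamma)^{2m}\le e^4$. In any block of at most $2m$ layers, divide the tokens $u$ layers into the block by $(1+\gamma)^u$. The rescaled block satisfies (1) and has smooth scores with constant $e^8L$.

Apply Theorem 3.5(b) to the first $\min(m,t)$ layers. For $s=m,2m,\dots$, apply Lemma A.2 to the block starting at layer $s-m$. After undoing the scaling, this gives $|v^u|^4\le C\,Q^{u-s}|v^s|^4$ for $s\le u\le s+m$. At most $t/m\le\gamma t$ of these later blocks are needed. ∎

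*Proof of Theorem 4.3.* **(a)** Let $\bar\omega_t(r)$ be the supremum of $\omega_t(r)$ over all networks and inputs with the given $P,h,L,n$. Deleting the first layer of a network leaves a network, so $\bar\omega_t(r)$ is nonincreasing in $t$. We claim that $\omega_*=\sup_r\lim_t\bar\omega_t(r)$ is zero.

Fix $r$. The sequence $\eta_t$ is nonincreasing, and we choose $m_0$ with $r\eta_{m_0}\le1/2$. Then choose $m$ so that a $\mathrm{Binomial}(m,h)$ variable is at least $m_0$ with probability at least $1/2$. Let $d(i,j)\le r$ and $t\ge m$, and put $\omega=\bar\omega_{t-m}(2r+2m)$.

At layer $t-m$, the tokens on $B(i,r+m)$ have diameter at most $\omega$. By the volumetric covering bound, they split into at most $M=9^n$ classes of diameter at most $\omega/2$.

Run the pair walk from $(i,j)$ for $m$ steps. Given that it takes $u\ge m_0$ steps according to $P$, its coordinates are independent with laws $P^u_{i\cdot}$ and $P^u_{j\cdot}$. These laws dominate a common measure of mass at least $1/2$. By Cauchy–Schwarz, the two coordinates then land in the same class with probability at least $1/(4M)$. The unconditional probability is therefore at least $1/(8M)$. Since $\varphi(\omega/2)\le\varphi(\omega)/2$, inequality (2) gives

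$$\varphi(\bar\omega_t(r))\le\Big(1-\frac1{16M}\Big)\,\varphi\big(\bar\omega_{t-m}(2r+2m)\big).$$

Letting $t\to\infty$ and taking the supremum over $r$ shows that $\omega_*=0$.

Now (4) gives

$$|v^t|\le\prod_{\ell<t}\big(1+C\bar\omega_\ell(1)\big)\,Q^t|v^0|=e^{o(t)}Q^t|v^0|.$$

The last assertion follows from the Carne–Varopoulos bound (Carne, 1985). For a nearest-neighbor chain with reversible measure $\pi$, it states that $Q_{ij}^t\le2\sqrt{\pi_j/\pi_i}\,e^{-d(i,j)^2/(2t)}$. Here $\pi_j/\pi_i\le1/p$.

**(b)** Let $\eta=\lim_s\eta_s>0$ and $L=4/(h^2p^3\eta^2)$. Fix $t$. For every $s$ there are adjacent nodes $i,i'$ and a set $U$ such that $F^0=P^s1_U$ satisfies $|f^0_i-f^0_{i'}|\ge3\eta/4$.

Write $P=\frac p2I+(1-\frac p2)P'$ with $P'$ stochastic. The laws $\mathrm{Binomial}(s,1-p/2)$ and $\mathrm{Binomial}(s+1,1-p/2)$ approach each other in total variation. Hence $\|PF^0-F^0\|_\infty\to0$ as $s\to\infty$, uniformly in $U$. For large $s$ it follows that

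$$\big|[Q^\ell F^0]_i-[Q^\ell F^0]_{i'}\big|\ge\eta/2\qquad(0\le\ell\le t),$$

and so $e_i^\ell\ge p^2\eta^2/4$.

The matrices $J_\ell$ of Proposition 3.4 are nonnegative. Their entries are at least $hp$ on edges, and $[J_\ell]_{ii}\ge1/(hp)$. Keeping only the path that waits at $i$ and then follows a geodesic to $j$ gives

$$\partial f_i^t/\partial f_j^0\ge(hp)^{2d(i,j)-t}\qquad(d(i,j)\le t).$$

Since $hp\le1/2$, both inequalities follow.

Finally, suppose the component of $i$ lay inside $B(i,t/2)$. Then $P^t_{ki}\ge p^t$ for every $k$ in that component. This would give $3\eta/4\le(1-p^t)^{\lfloor s/t\rfloor}$, which is false for large $s$. ∎

### A.4 Section 5

*Proof of Proposition 5.1.* Take two lattices $\mathbb Z^4_+$ and $\mathbb Z^4_-$ and a separate path $\mathbb Z$, called the spine. Join spine node $k$ to $(k,0,0,0)$ in both lattices. Every ball of radius $r\ge1$ has volume comparable to $r^4$, so the graph is doubling.

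We work with tokens in $[-1,1]$ and halve them at the end. Let $a(x,y)=\chi(x)y$, where $\chi\ge0$ is smooth, is supported in $(0,1/2)$, and equals $4$ on $[1/100,1/4]$. The first input is $\pm1$ on $\mathbb Z^4_\pm$ and $0$ on the spine. The second input changes spine node $0$ to $1$.

Let $u(x)$ be the probability that the $P$-walk from $x$ ever visits the spine, and let $u_0$ be its value on the lattice axis. A walk leaving the axis enters the spine with probability $1/7$. Otherwise it returns to the axis with the return probability of simple random walk on $\mathbb Z^3$, which is about $0.34<1/2$. Thus $u_0\le\frac17+\frac37u_0$, and $u\le u_0\le1/4$ on both lattices.

For $x\in\mathbb Z_+^4$, let $\bar x$ be its mirror node. We claim that both runs satisfy, at every layer,

$$f_x\ge1-2u(x),\qquad f_{\bar x}\le-1+2u(x),\qquad f_x+f_{\bar x}\ge0,\qquad f_k\ge0\ \text{ on the spine}.$$

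These inequalities hold initially. The first two imply that lattice tokens have modulus at least $1/2$, so lattice nodes attend uniformly. Those two inequalities are then preserved, because $u$ is harmonic off the spine and equals $1$ on it. The third is preserved by averaging, because spine tokens are nonnegative. Finally, a tilt with $\chi\ge0$ can only increase a mean, so on the spine

$$f_k^{\ell+1}\ge\tfrac15\big(f_{k-1}^\ell+f_k^\ell+f_{k+1}^\ell\big)\ge0.\tag{13}$$

In the first run, all attention stays uniform and the spine stays at $0$ by antisymmetry.

In the second run, $f_k^\ell\ge1/100$ implies $f_k^{\ell+1}\ge1/20$. For $f_k^\ell>1/4$ this follows from (13). Otherwise $\chi(f_k^\ell)=4$, and a softmax mean of five numbers at inverse temperature $4$ is at least their maximum minus $\frac14\log5$. This gives $f_k^{\ell+1}\ge\frac12-\frac14\log5>\frac1{20}$.

Also, by (13), $f_k^\ell\ge1/20$ implies $f_{k+1}^{\ell+1}\ge1/100$. Induction gives $f_k^{2k}\ge1/20$ for all $k\ge0$. ∎

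*Proof of Proposition 5.2.* **1.** Compare the inputs $0$ and $1_{\{k>\sqrt t\}}$, and apply the central limit theorem.

**2.** Compare the inputs $0$ and $1_{\{0\}}$. In the second run, the front value $x_t=f_t^t$ satisfies $x_0=1$ and

$$x_{t+1}=\frac{x_t}{1+2e^{-Lx_t}}\ge x_t-2e^{-L/2}\qquad\text{while }x_t\ge1/2 .$$

Hence $x_t\ge1/2$ for $t\le e^{L/2}/4$.

**3.** In this part, constants are absolute. Apply Proposition 3.4 to $F^0=1_{\{k>0\}}$ and $i=0$. The increments of $P^\ell F^0$ are the probabilities $P^\ell_{0k}$. By the local limit theorem, $e_k^\ell\ge c/\ell$ for $|k|\le2\sqrt\ell$ and large $\ell$.

The row sum of $J_{t-1}\cdots J_0$ is the expected weight of a $P$-walk from $0$ that passes through the layers in decreasing order. Holding at $k$ in layer $\ell$ multiplies its weight by $1+3Le_k^\ell$, and other steps leave the weight unchanged.

Consider the block of layers from $u$ down to $u'=\lfloor u/2\rfloor$, for large $u$, and a walk entering it within distance $\sqrt u$ of $0$. By the invariance principle and the law of large numbers, with probability at least $c$ it stays within $2\sqrt{u'}$, ends within $\sqrt{u'}$, and holds at least $u/8$ times. Its weight then gains a factor of at least $(1+cL/u)^{u/8}\ge1+cL/8$.

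Choose $L$ with $c(1+cL/8)\ge2^{q+1}$. There are at least $\log_2t-C$ such blocks, and all remaining factors are at least one. The row sum is therefore at least $2^{(q+1)(\log_2t-C)}$, which exceeds $t^q$ for large $t$. ∎
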